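# When a Joint Degree Null Model Copies a Hidden Ranking

Claude

*Autonomous unpublished manuscript*

**Random directed hypergraphs that preserve the joint out-in degree tensor (JOINT) of the world trade network reproduce its Economic Complexity Index (ECI). This has been taken as evidence that the index reflects only local structure. We ask whether such samples can also reproduce a global ranking that degrees do not reveal. They can, and we find the sharp thresholds.**

**Consider $n$ countries and $m$ products, with exports driven by a hidden score and imports that are pure noise. First, for a graded score, the ECI of a sample copies the hidden ranking from $m\gg n$ up to an explicit constant times $n^2\log n$, where it abruptly loses it. If the noise imports are deleted, the ranking is never copied. Second, for a two-bloc score and $m\gg n$, the squared correlation with the observed ECI is $(1-m/m^*)_++o(1)$, with $m^*$ an explicit constant times $n^3\log^2 n$. Last, the effect leaves a signature in the leading nontrivial eigenvalue, and it disappears if the tensor is binned.**

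## 1 Introduction

A null model keeps some properties of a network and randomizes the rest. When a statistic survives, the kept properties are said to explain it. This reasoning depends on how much information those properties carry.

Preti, Fazzone, Petri and De Francisci Morales [1] introduced two null models for directed hypergraphs. The configuration model (DHCM) keeps degrees and hyperedge sizes. The JOINT model (DHJM) also keeps the number of incidences between nodes of each degree pair and hyperedges of each size pair. In their 2019 trade hypergraph, the Spearman correlation between observed and sampled ECI is $0.020$ under DHCM and $0.964$ under DHJM. They conclude that the index makes little use of mesoscale or global structure.

We examine the premise that the JOINT is local. *Suppose that the ECI measures a planted global structure, and that all expected degrees are equal. Does a DHJM sample destroy that structure?*

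Several earlier results bear on this question. The ECI is a spectral clustering coordinate [2], and it recovers latent capabilities in generative models [3]. Spectral thresholds are known for bipartite block models with independent entries [4]. These works concern the observed matrix, not a conditional resample. Degree information can identify the vertices of a random graph [5], and the constraints of the $dk$-series eventually determine the network [6]. The closest rigorous work we know is that of Stamm et al. [7], who preserve the color-refinement type of every node. They prove exact preservation of several spectral centralities at full depth, and approximate preservation of PageRank at finite depth. We know of no previous threshold for the survival of a planted eigenvector under a joint degree null model.

This work gives such thresholds, with their constants, for any number of roles and every polynomial aspect ratio. The mechanism is that chance fluctuations of the degrees act as names. With two roles, almost every node has its own degree pair once $m\gg n$. Each class of equally sized hyperedges then stores about one hyperedge's worth of the hidden signal, however large the class is.

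The main difficulty is to control what the sampler adds to this stored signal. Its entries are dependent, and at the two-bloc threshold its Gram matrix is needed to relative precision $o(1/(n\log n))$. We reach this precision with exact identities for row trades, and then apply the matrix concentration theory of [8, 9].

## 2 Null Models for Hypergraphs with a Hidden Score

A hypergraph with $n$ nodes, $m$ labeled hyperedges and $d$ *roles* is a list of $d$ binary $n\times m$ incidence matrices. We call the first one $X$. A directed hypergraph has $d=2$: $X$ records heads (exporters) and the second matrix records tails (importers). As in [1], heads and tails may overlap. The export network alone is the case $d=1$.

The *label* of a node is its vector of $d$ degrees, and the label of a hyperedge is its vector of $d$ sizes. Equal labels define *classes*. Let $K$ be the number of hyperedge classes. Let $\Pi$ and $\Psi$ be the orthogonal projections that average over node classes and over hyperedge classes, respectively.

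**Definition 1 (JOINT [1]).** The JOINT gives, for each role, node class and hyperedge class, the number of ones in the corresponding block.

**Null models.** A DHCM sample is uniform among the hypergraphs in which every node and hyperedge keeps its label. A DHJM sample is uniform among those that also keep the JOINT. The constraints separate across roles. Thus the first matrix $X'$ of a DHJM sample is uniform among binary matrices with the row sums, column sums and block sums of $X$.

**The index.** Let $x_i$ and $h_j$ be the row and column sums of $X$, and put $D=\operatorname{diag}(x)$ and $U=\operatorname{diag}(h)$. The ECI is the eigenvector of $D^{-1}XU^{-1}X^\top$ for its second largest eigenvalue $\lambda$ [2]. We center it and scale it to a unit vector $g$, choosing signs and breaking ties uniformly at random. Define $\lambda'$ and $g'$ from $X'$ in the same way. We study the absolute Pearson correlation
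$$\rho=|\langle g,g'\rangle| .$$

**Hidden score.** Fix $d\ge1$, $p,p_2,\dots,p_d\in(0,1)$, $S\ge 1$ and $\delta>0$ with $\delta S<\min(p,1-p)$. Let $n,m$ be even and tend to infinity with $n^{1/C_0}\le m\le n^{C_0}$ for a constant $C_0$. Take a score $\sigma\in[-S,S]^n$ with $\sigma_{2i}=-\sigma_{2i-1}$ and $\|\sigma\|^2=n$, and product types $\tau\in\{\pm1\}^m$ with sum zero. All incidences are independent, with
$$\mathbb P(X_{ij}=1)=p+\delta\sigma_i\tau_j .$$
Each role $a\ge2$ is noise with incidence probability $p_a$.

Put $\zeta_i=\sigma_i^2-1$. The score is *two-bloc* if $\zeta=0$, and *graded* if $\|\zeta\|^2/n\to\kappa>0$. We use the constants
$$v=p(1-p),\qquad v_1=v-\delta^2,\qquad v_a=p_a(1-p_a)\ \ (a\ge2),\qquad V=\operatorname{vol}(\mathbb B^d)\sqrt{v_1\cdots v_d},$$
where $\mathbb B^d$ is the unit ball. Limits of random quantities are in probability.

Exchanging the scores of any of the pairs $(2i-1,2i)$ leaves the law of the entire sequence of node labels unchanged. Degrees therefore say nothing about which end of the ranking a node occupies. Even so, the observed ECI recovers the score: $g=\pm\sigma/\sqrt n+o(1)$ in Euclidean norm (Appendix A.3).

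## 3 Results

Both main theorems involve the fraction $\|\Pi\sigma\|^2/n$ of the score that survives averaging over node classes. By Lemma 4,
$$\frac{\|\Pi\sigma\|^2}{n}\to0\ \text{ if } m\ll n^{2/d},\qquad \frac{\|\Pi\sigma\|^2}{n}\to1\ \text{ if } m\gg n^{2/d}. \tag{1}$$

### 3.1 Hidden Rankings

**Theorem 1.** *Let the score be graded, fix $\varepsilon>0$, and set*
$$m^\circ=\frac{v_1V}{\delta^2\kappa}\,n\,(2n\log n)^{d/2}.$$
*Under DHJM,*
$$\rho^2=\begin{cases}\|\Pi\sigma\|^2/n+o(1)&\text{if } m\le(1-\varepsilon)m^\circ,\\ o(1)&\text{if } m\ge(1+\varepsilon)m^\circ.\end{cases}$$
*In the second case, if also $m\gg n^{2/d}$, then $g'=\pm\zeta/\|\zeta\|+o(1)$.*

Past the threshold, the sampled index measures how extreme a node is and forgets on which side it lies. For $d=1$ we have $m^\circ\ll n^2$, so the range in which the ranking is copied is empty.

**Corollary 1.** *For a graded score and $d=1$, $\rho\to0$ for every $m$. For the same exports together with independent noise imports, $\rho\to1$ whenever $n\ll m\le(1-\varepsilon)m^\circ$. In that range, if the empirical law of $\sigma$ has an atomless limit, the absolute Spearman and Kendall correlations between $g$ and $g'$ also tend to $1$.*

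The imports enter neither the ECI nor the process that generates the exports, yet including them reverses the outcome of the null model test.

### 3.2 Hidden Blocs

For two blocs the competing direction $\zeta$ is absent. The signal then lasts much longer and fades continuously.

**Theorem 2.** *Let the score be two-bloc, and set*
$$m^*=\frac{\delta^4V^2}{v^2}\,n\,\big((d+2)\,n\log n\big)^{d}.$$
*Under DHJM,*
$$\rho^2=\frac{\|\Pi\sigma\|^2}{n}\Big(1-\frac m{m^*}\Big)_++o(1).$$

This is a transition of Baik–Ben Arous–Péché type [10], with a signal strength set by the number of degree classes. The following table lists where $\rho\to1$.

| Score | Exports only ($d=1$) | Directed hypergraph ($d=2$) |
|---|---|---|
| Graded | nowhere | $n\ll m\le(1-\varepsilon)m^\circ$, with $m^\circ\asymp n^2\log n$ |
| Two-bloc | $n^2\ll m\ll n^2\log n$ | $n\ll m\ll n^3\log^2n$ |

### 3.3 Detecting and Removing the Effect

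A *binned* null model groups the nodes into bins, using only their labels, and groups the hyperedges into bins in any way. It is uniform over the hypergraphs with the observed labels and the observed incidence counts for each role and pair of bins. One bin on each side gives DHCM.

**Theorem 3.** *Let the score be graded or two-bloc.*

*(i) Under DHJM, if $n^{2/d}\ll m\ll n(n\log n)^{d/2}$, then $\lambda'/\lambda=(1+o(1))K/m$.*

*(ii) Fix $\varepsilon>0$. Under any binned model with at most $n^{1/2-\varepsilon}$ bins on each side, including DHCM, $\rho\to0$ for all $d$ and $m$.*

For $d=2$, part (i) says that the eigenvector is copied while its eigenvalue collapses. Comparing rankings alone misses this.

## 4 Discussion

The trade hypergraph of [1] has $n=133$ and $m\approx4600\approx n^{1.7}$. At this exponent, our model gives a correlation tending to $0$ under DHCM and to $1$ under DHJM. This is the pattern reported there, although here the ECI measures a planted global structure. The pattern therefore cannot by itself show that an index is local.

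The theorems do not settle what happens in the real data. They are asymptotic, they assume exactly uniform samples, and real degrees are heterogeneous and correlated with the ECI. They do suggest three controls: replace the imports by noise, compare $\lambda'/\lambda$ with $K/m$, and bin the tensor. We do not provide a sampler for the binned ensemble.

## 5 Resampling Operations

This section collects the properties of uniform samples used in the proofs. Write $P=I-\mathbf 1\mathbf 1^\top/n$. The symbol $\tilde O$ hides powers of $\log n$. Matrix errors are in operator norm unless stated otherwise. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $1/n$. Our variables are polynomially bounded, so bounds that hold w.o.p. also hold for fixed moments.

A random array $M$ is *$\nu$-subgaussian* if $\mathbb E e^{\langle A,M-\mathbb EM\rangle}\le e^{\nu\|A\|_F^2}$ for all $A$. For an $a\times b$ matrix, the usual net argument [11] gives
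$$\mathbb P(\|M-\mathbb EM\|>t)\le 9^{a+b}e^{-t^2/(16\nu)}. \tag{2}$$
Independent Bernoulli variables conditioned on their sum are negatively associated [12]. They are therefore $\frac14$-subgaussian: separate the positive and negative coefficients by Cauchy–Schwarz, and apply Hoeffding's lemma.

### 5.1 Trades

The next operation is the trade of [13, 14]. Cook [15] used a similar resampling to prove concentration for regular digraphs.

**Lemma 1 (Trades).** *Let $Y$ be uniform among binary matrices with given margins, with rows $y_i$ and row sums $r_i$. Fix disjoint pairs of rows. Condition on the unpaired rows and on the sum of each pair.*

*Then the differences $z=y_i-y_{i'}$ are independent. Each is supported on the known set $\Delta$ where its two rows differ, and is uniform among sign vectors on $\Delta$ with sum $r_i-r_{i'}$. In particular, it is $1$-subgaussian with mean $(r_i-r_{i'})\mathbf 1_\Delta/|\Delta|$, read as zero if $\Delta$ is empty.*

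*The same holds for a DHJM sample, for pairs of rows within classes or pairs of columns within classes.*

*Proof.* Any choice of such sign vectors preserves all constraints, and each choice gives exactly one matrix. ∎

**Lemma 2.** *For any observed hypergraph, $X'$ has mean $\Pi X\Psi$ and is $4$-subgaussian.*

*Proof.* Permutations within classes preserve the ensemble, which gives the mean. Also $\Pi X'\Psi=\Pi X\Psi$, so
$$\langle A,X'-\mathbb EX'\rangle=\langle A_1,X'\rangle+\langle A_2,X'\rangle,\qquad A_1=(I-\Pi)A,\quad A_2=\Pi A(I-\Psi).$$

Choose a uniform maximum matching inside every node class. Let $F$ project onto the span of the matched differences $e_i-e_{i'}$. On a class of size $a\ge2$, symmetry shows that $\mathbb EF$ equals $I-\Pi$ times $\lfloor a/2\rfloor/(a-1)\ge\frac12$. Hence $A_1=\mathbb E[FA_0]$ for some $A_0$ with $\|A_0\|_F\le2\|A_1\|_F$.

Matched rows have equal sums, so for fixed $F$ Lemma 1 gives $\mathbb Ee^{\langle FA_0,X'\rangle}\le e^{\|FA_0\|_F^2/2}$. By Jensen's inequality, $\mathbb Ee^{\langle A_1,X'\rangle}\le e^{2\|A_1\|_F^2}$. Column trades give the same bound for $A_2$. Conclude by Cauchy–Schwarz and $\|A_1\|_F^2+\|A_2\|_F^2\le\|A\|_F^2$. ∎

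### 5.2 The Gram Matrix of One Class

Lemma 2 is too weak to locate the thresholds. The finer estimate below is proved in Appendix B.

**Lemma 3.** *Let $n$ be even, $k\le n^{C_0}$, and $1\le\omega^2\le2k/\sqrt n$. Let $Y$ be uniform among $n\times k$ binary matrices with all column sums equal to $h=np+\tilde O(\sqrt n)$ and with row sums $r_i=kh/n+\tilde O(\omega\sqrt k)$. Put $Z=YY^\top-\mathbb EYY^\top$. Then:*

*(a) For distinct $i,i',j,j'$,*
$$\mathbb E\langle y_i-y_{i'},y_j-y_{j'}\rangle=(r_i-r_{i'})(r_j-r_{j'})/k+\tilde O(\omega^2n^{-1/4}).$$

*(b) $\|\mathbb EZ^2-v^2nkP\|=\tilde O(n^{3/4}k+n^2\omega^4+\omega^2k)$.*

*(c) $\mathbb E\langle A,Z\rangle^2=\tilde O(k+n^2\omega^4)\|A\|_F^2$ for all $A$.*

*(d) $(\mathbb E\|Z\|^q)^{1/q}=\tilde O(\sqrt{nk}+n\omega^2)$ for each fixed $q\ge1$.*

# Supplementary Material

## A Proofs

Besides textbook inequalities [11], we use two published results.

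**Fact 1 ([16]).** Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with means $q_i$ bounded away from $0$ and $1$, and let $h=\sum q_i$ be an integer. Then $\mathbb P(\sum\xi_i=h)\asymp n^{-1/2}$ and $\mathbb P(\xi_i=1\mid\sum\xi_l=h)=q_i+O(1/n)$.

**Fact 2 (a case of [9, Theorem 3.1]).** Let $G$ be a sum of independent centered symmetric $N\times N$ matrices, each of norm at most $N^{-\Omega(1)}$. Suppose that $\mathbb EG^2=I$ and $\mathbb E\langle A,G\rangle^2\le N^{-\Omega(1)}\|A\|_F^2$ for all $A$. For any deterministic unit vectors $u=u_N$ and numbers $t=t_N\ge0$, the eigenvalue $\lambda_{\max}(tuu^\top+G)$ is $2+o(1)$ if $t\le1$, and $t+1/t+o(1)$ if $t>1$.

By passing to subsequences, we assume that $\log m/\log n\to\gamma$, and that the ratios of $m$ to $n^{2/d}$ and to the relevant threshold converge in $[0,\infty]$.

All claims are invariant under relabeling. We may therefore take $\tau$ uniform among balanced sign vectors, and give the pairs of $\sigma$ independent uniform signs. The node labels are then mutually independent, and their sequence is independent of $(\sigma,\tau)$. The hyperedge labels are i.i.d., and their sequence is also independent of $(\sigma,\tau)$. We do not use any independence between the two sequences.

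Let hyperedge class $c$ have $k_c$ members, each with column sum $h_c$ in $X$. Set $\chi=1$ for a graded score and $\chi=0$ for a two-bloc score. The scale of the problem is
$$L=nK+\sqrt{nm}+\chi m .$$

### A.1 The Classes

**Lemma 4.** *With probability tending to one:*

*(a) Uniformly, $x_i=mp+\tilde O(\sqrt m)$, $h_j=np+\tilde O(\sqrt n)$ and $k_c=\tilde O(1+m/\sqrt n)$. Also $K=n^{\min(\gamma,d/2)+o(1)}$. If $\gamma>d/2$, then*
$$K=(1+o(1))\,V\big((2\gamma-d)\,n\log n\big)^{d/2}.$$

*(b) $\|\Psi\tau\|^2=(1+o(1))K$ and $\langle\Pi\sigma,\Pi\zeta\rangle=o(n)$.*

*(c) If $m\ll n^{2/d}$, then $\|\Pi\sigma\|^2=o(n)$. If $m=\Omega(n^{2/d})$, then $\|\Pi\sigma\|^2=\Omega(n)$, and $\|\Pi\zeta\|^2=\Omega(n)$ for a graded score. If $m\gg n^{2/d}$, all but $o(n)$ nodes are alone in their classes.*

*Proof.* (a) The bounds on $x_i$ and $h_j$ follow from Hoeffding's inequality. The coordinates of a hyperedge label are independent, with variances $nv_a$. Let $z\in\mathbb R^d$ be the standardized label. W.o.p. all labels have $|z|\le\log n$. In that range, exponential tilting and Fact 1 show that a label has probability $\asymp n^{-d/2}e^{-|z|^2/2}$. This gives the bound on $k_c$, and $K\le\min(m,\tilde O(n^{d/2}))$.

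For a small constant $c_0$, each of the first $\min(m,c_0n^{d/2})$ labels is new with conditional probability at least $\frac12$. This gives the matching lower bound on $K$.

Now let $\gamma>d/2$ and fix a small $\varepsilon>0$. Every label with $|z|^2\le(2\gamma-d-\varepsilon)\log n$ occurs w.o.p. The expected number of occurring labels with $|z|^2\ge(2\gamma-d+\varepsilon)\log n$ is $o(n^{d/2})$. Counting lattice points in the ellipsoid gives the formula.

(b) The projection $\Psi$ has rank $K$ and is independent of $\tau$. Apply the Hanson–Wright inequality to independent signs, and condition on their sum being zero, an event of probability at least $1/(m+1)$. This proves the first claim. Given $\Pi$, the variable $\langle\sigma,\Pi\zeta\rangle$ has mean zero and variance $O(n)$, which proves the second.

(c) Paired scores have opposite signs and $\Pi$ has nonnegative entries, so $\mathbb E\|\Pi\sigma\|^2\le S^2\,\mathbb E\operatorname{tr}\Pi$. By Chebyshev's inequality, the expected number of node classes is $O((t\sqrt m)^d+n/t^2)$ for every $t\ge1$. This proves the first claim.

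Each node is alone in its class with probability at least $(1-O(m^{-d/2}))^n$, which proves the last claim. For a vector $y$ with bounded entries, $\|\Pi y\|^2\ge\sum_{i\text{ alone}}y_i^2$. Changing one label changes this sum by $O(1)$, so its variance is $O(n)$ by Efron–Stein. This proves the middle claim. ∎

### A.2 The Spectrum of a Sample

Let $Q$ be the $m\times K$ matrix with columns $\mathbf 1_c/\sqrt{k_c}$, so that $QQ^\top=\Psi$. Put $B'=PX'Q$, and define
$$H=\delta^2K\,(\Pi\sigma)(\Pi\sigma)^\top+\frac{\delta^4m}{nv_1}\,(\Pi\zeta)(\Pi\zeta)^\top .$$

**Lemma 5.** *We have $B'B'^\top=H+o(L)$. For any $a\in\mathbb R^K$ determined by the hyperedge labels, w.o.p.*
$$\|B'a\|_\infty=\tilde O\Big(\|a\|+\chi n^{-1/2}\sum_c\sqrt{k_c}\,|a_c|\Big). \tag{3}$$

*Proof.* Condition on $\sigma$, $\tau$ and the hyperedge labels. The columns of $X$ are independent. Each consists of Bernoulli variables with means $q_i=p\pm\delta\sigma_i$, conditioned on their sum $h_c$. Note that
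$$q_i(1-q_i)=v_1\pm(1-2p)\delta\sigma_i-\delta^2\zeta_i .$$

Put $\theta_c=(h_c-np)/(nv_1)=\tilde O(n^{-1/2})$. Exponential tilting does not change the conditional law, and the tilt with expected sum $h_c$ has means $q_i+\theta_cq_i(1-q_i)+\tilde O(1/n)$. By Fact 1, $P$ times the conditional mean of the column is, entrywise,
$$\pm\big(\delta\sigma+\tilde O(n^{-1/2})\big)+\big(-\delta^2\theta_c\zeta+\chi\tilde O(1/n)\big). \tag{4}$$
The brackets are the odd and even parts in the sign $\tau_j$, so neither depends on it. For two blocs, the even part vanishes exactly by symmetry.

Let $N_0$ be $PXQ$ minus its conditional mean, and let $N_1=B'-\Pi PXQ$. The matrix $N_0$ is conditionally $\frac14$-subgaussian. By Lemma 2, $N_1$ is centered and $4$-subgaussian given the observed hypergraph. By (2), both have norm $O(\sqrt{n+K})$.

Set $T=Q^\top\tau$ and $\Theta_c=\sqrt{k_c}\,\theta_c$. The errors in (4) contribute $\tilde O(\|T\|+\chi\sqrt{m/n})$ in Frobenius norm. Since $\|\Pi\|\le1$,
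$$B'=\delta\,\Pi\sigma\,T^\top-\delta^2\,\Pi\zeta\,\Theta^\top+o(\sqrt L).$$
Lemma 4 gives $\|T\|^2=(1+o(1))K$. The law of large numbers gives $\|\Theta\|^2=(1+o(1))m/(nv_1)$. Finally, $\langle T,\Theta\rangle=\tilde O(\|\Theta\|)$, because $\tau$ is $1$-subgaussian and independent of the hyperedge labels. The first claim follows.

For (3), consider one coordinate of $PXQa$. The odd part of (4) contributes a linear form in $\tau$ with coefficient norm $O(\|a\|)$. The even part contributes the second term of (3). The coordinates of $N_0a$ and $N_1a$ are $\tilde O(\|a\|)$ w.o.p., and $\Pi$ contracts the maximum norm. ∎

Define the positive semidefinite matrix
$$\Gamma'=np\Big(X'U^{-1}X'^\top-\frac{xx^\top}{\sum_ix_i}\Big),\qquad\text{which satisfies }\Gamma'\mathbf 1=0 .$$
Put $s=v\sqrt{nm}$. Let $\varphi(t)=2s$ for $t\le s$, and $\varphi(t)=t+s^2/t$ for $t>s$.

**Lemma 6.** *There are a scalar $b=O(m)+o(L)$ and a symmetric matrix $W$ with $W\mathbf 1=0$ such that*
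$$\Gamma'=bP+H+W+o(L).$$
*Moreover $\|W\|\le2s+o(L)$. For any $t\ge0$ and unit vector $u\perp\mathbf 1$ determined by $\sigma$ and the observed hypergraph,*
$$\lambda_{\max}(tuu^\top+W)=\varphi(t)+o(L). \tag{5}$$

*Proof.* Let $Y_c$ be the submatrix of $X'$ on class $c$, and let $r_c$ be its vector of row sums. Condition on $\sigma$, the observed hypergraph and all the $r_c$. The row and block constraints involve only the $r_c$. Hence the $Y_c$ are now independent, and each is uniform given its margins.

Put $w_c=np/h_c=1+\tilde O(n^{-1/2})$. Using $\Gamma'=P\Gamma'P$ and $\|Px\|^2=\tilde O(nm)$, we obtain
$$\Gamma'=B'\operatorname{diag}(w)B'^\top+\sum_cw_c\Big(Y_cY_c^\top-\frac{r_cr_c^\top}{k_c}\Big)+\tilde O(n).$$
The first term is $H+o(L)$ by Lemma 5.

*Small classes.* The classes with $k_c<\sqrt n$ contain at most $K\sqrt n$ columns. Their contribution to the sum has norm at most twice the squared norm of $X'(I-\Psi)$ restricted to those columns. By Lemma 2 and (2), applied before conditioning on the $r_c$, this is $O(n+K\sqrt n)=o(L)$.

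From now on, sums run over the remaining classes. Taking $a=e_c$ in (3) shows that Lemma 3 applies to $Y_c$ with $\omega_c^2=1+\chi k_c/n$. By Lemma 4,
$$\sum_cn\omega_c^2\le L,\qquad \max_c\big(\sqrt{nk_c}+n\omega_c^2\big)\le n^{-\Omega(1)}L,\qquad\sum_c\omega_c^2k_c\le\frac{2L^2}{n}. \tag{6}$$
Write the remaining sum as $M+W$, where $M$ is its conditional mean and $W=\sum_cw_cZ_c$.

*The mean.* We have $M\mathbf 1=0$. By Lemma 3(a) and (6),
$$(e_i-e_{i'})^\top M(e_j-e_{j'})=\tilde O(n^{-5/4}L)$$
for distinct indices. With $\pi_c=h_c/n$, the diagonal is exactly
$$M_{ii}=\sum_cw_c\Big(k_c\pi_c(1-\pi_c)+(1-2\pi_c)\sqrt{k_c}\,B'_{ic}-B'^{\,2}_{ic}\Big).$$
The first term does not depend on $i$. By (3), the other two total $\tilde O(\sqrt m+\chi m/\sqrt n+L/n)=o(L)$. Lemma 7 in Appendix B now gives $M=bP+o(L)$. Since $0\le\operatorname{tr}M\le2nm$, we have $b=O(m)+o(L)$.

*The fluctuation.* Lemma 3(b)–(d) and (6) give some $\eta=n^{-\Omega(1)}$ such that
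$$\|\mathbb EW^2-s^2P\|\le\eta^2L^2,\qquad\mathbb E\langle A,W\rangle^2\le\eta^2L^2\|A\|_F^2,\qquad\max_c\|w_cZ_c\|\le\eta L\ \text{ w.o.p.}$$
Here, omitting the small classes changes $s^2$ by at most $n^{3/2}K\le L^2/\sqrt n$. Truncate each summand at norm $\eta L$ and recenter it. This changes $W$ (w.o.p.) and its second moments by less than any power of $1/n$. After enlarging $\eta$, we may assume that the last bound holds surely.

If $s\le\sqrt\eta\,L$, the matrix Bernstein inequality gives $\|W\|=o(L)$, and both claims follow.

Otherwise, work on $\mathbf 1^\perp$. Put $s_1^2=s^2+\eta^2L^2$, and diagonalize
$$s_1^2I-\mathbb EW^2=\sum_i\beta_iu_iu_i^\top,\qquad0\le\beta_i\le2\eta^2L^2 .$$
Let $W_0=\sum_i\pm\sqrt{\beta_i}\,u_iu_i^\top$, with independent uniform signs. Then $\|W_0\|=o(L)$, and Fact 2 applies to $(W+W_0)/s_1$ and to its negative. This proves both claims. ∎

### A.3 Proofs of the Theorems

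We start with three observations.

*The index is a near-maximizer.* The uncentered ECI $f$ of $X'$ maximizes $f^\top\Gamma'f/f^\top Df$, with maximum $np\lambda'$. The numerator depends only on $Pf$, and $f^\top Df\ge x_{\min}\|Pf\|^2$. Therefore
$$\frac{\lambda_{\max}(\Gamma')}{x_{\max}}\le np\lambda'\le\frac{g'^\top\Gamma'g'}{x_{\min}}. \tag{7}$$
We have $x_{\min}/x_{\max}=1-\tilde O(m^{-1/2})$ and $\|\Gamma'\|=O(m+L)$. Lemma 6 thus gives
$$g'^\top(H+W)g'\ge\lambda_{\max}(H+W)-o(L). \tag{8}$$

*The observed index recovers the score.* By (2), $PX=\delta\sigma\tau^\top+O(\sqrt{n+m})$. The analogue of $\Gamma'$ for $X$ is therefore $\delta^2m\,\sigma\sigma^\top+o(nm)$. The argument for (7) gives $g=\pm\sigma/\sqrt n+o(1)$ and $\lambda\to\delta^2/p^2$.

*Only $\Pi\sigma$ matters.* Given the observed data, the law of $g'$ is invariant under independent permutations within node classes. Put $y=(I-\Pi)\sigma$. Averaging over these permutations gives
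$$\mathbb E\langle g',y\rangle^2\le\mathbb E\sum_{C:\,|C|\ge2}\frac{\|g'_C\|^2\|y_C\|^2}{|C|-1}\le2S^2,$$
where $C$ runs over node classes. Hence
$$\rho^2=\langle g',\Pi\sigma\rangle^2/n+o(1). \tag{9}$$
With Lemma 4(c), this proves Theorems 1 and 2 when $m\ll n^{2/d}$. In their proofs we now assume $m=\Omega(n^{2/d})$, and set
$$u=\Pi\sigma/\|\Pi\sigma\|,\qquad t_1=\delta^2K\|\Pi\sigma\|^2\asymp nK .$$

**Proof of Theorem 1.** Here $\sqrt{nm}\le(nK+m)/\sqrt K$, so $\|W\|=o(L)$. We have $H=t_1uu^\top+t_2\hat u\hat u^\top$, where
$$\hat u=\frac{\Pi\zeta}{\|\Pi\zeta\|},\qquad t_2=\frac{\delta^4m\|\Pi\zeta\|^2}{nv_1}\asymp m,\qquad\langle u,\hat u\rangle=o(1).$$
Also $t_1+t_2\asymp L$. By (8), $g'=\pm u+o(1)$ if $t_2/t_1$ stays below a constant less than $1$. Likewise, $g'=\pm\hat u+o(1)$ if it stays above a constant greater than $1$.

By Lemma 4, $t_2/t_1=n^{\gamma-1-\min(\gamma,d/2)+o(1)}$. If $\gamma\ne1+d/2$, this tends to $0$ or to $\infty$ together with $m/m^\circ$. If $\gamma=1+d/2$, our assumption on $m$ forces $d\ge2$ and $m\gg n^{2/d}$. Then
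$$\frac{t_2}{t_1}=(1+o(1))\frac{\delta^2\kappa\,m}{v_1nK}=(1+o(1))\frac m{m^\circ}.$$
Apply (9). For the last claim, note that $\Pi\zeta=\zeta+o(\sqrt n)$ when $m\gg n^{2/d}$. ∎

**Proof of Corollary 1.** The claims on $\rho$ follow from Theorem 1 and (1). When $\rho\to1$, choose signs so that $\sqrt n\,g$ and $\sqrt n\,g'$ both approximate $\sigma$. For each $\eta>0$, all but $o(n)$ of their coordinates are within $\eta$ of the score. Since the limiting law has no atoms, the limiting fraction of pairs with $|\sigma_i-\sigma_j|\le2\eta$ vanishes as $\eta\to0$. Thus all but $o(n^2)$ pairs are concordant, and both rank correlations tend to $1$. ∎

**Proof of Theorem 2.** Here $H=t_1uu^\top$ and $t_1+s\asymp L$. We use the perturbation device of [9, Theorem 2.9]. Fix $\varepsilon>0$ and test the matrices $(t_1\pm\varepsilon L)uu^\top+W$ against $g'$. By (5) and (8),
$$\frac{\varphi(t_1)-\varphi(t_1-\varepsilon L)}{\varepsilon L}-o(1)\le\langle g',u\rangle^2\le\frac{\varphi(t_1+\varepsilon L)-\varphi(t_1)}{\varepsilon L}+o(1).$$
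If $t_1<\varepsilon L$, use zero as the lower bound; for small $\varepsilon$ this case has $t_1<s$. The derivative $\varphi'(t)=(1-s^2/t^2)_+$ is continuous in $(s/L,t/L)$ away from the origin. Letting $\varepsilon\to0$ gives
$$\langle g',u\rangle^2=(1-s^2/t_1^2)_++o(1).$$

By Lemma 4, $s^2/t_1^2=n^{\gamma-1-\min(2\gamma,d)+o(1)}$. If $\gamma\ne d+1$, this tends to $0$ or to $\infty$ together with $m/m^*$. If $\gamma=d+1$, then
$$\frac{s^2}{t_1^2}=(1+o(1))\,\frac m{m^*}\cdot\frac{n^2}{\|\Pi\sigma\|^4}.$$
The last factor tends to $1$ when $m\gg n^{2/d}$. Otherwise it is bounded and $m/m^*\to0$. Apply (9). ∎

**Proof of Theorem 3.** (i) In this range $m=o(nK)$. Hence $b$, $\|W\|$ and the second term of $H$ are all $o(nK)$, and $\lambda_{\max}(\Gamma')=(1+o(1))\delta^2nK$. By (7), $\lambda'=(1+o(1))\delta^2K/(p^2m)$.

(ii) Let $\Sigma$ list the counts of $X$ between pairs of bins, and the histogram of the $h_j$ in each hyperedge bin. W.o.p. all $h_j$ lie within $\sqrt n\log n$ of $np$. Then $\Sigma$ belongs to a fixed set of size $\exp(\tilde O(n^{1-\varepsilon}))$.

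The node labels and $\Sigma$ determine the law of the sampled matrix up to column order, which does not affect its ECI. So we can write $g'=\mathcal G(\text{node labels},\Sigma,\xi)$, where $\xi$ is an independent seed. Extend $\mathcal G$ to infeasible arguments by any unit vector.

For each fixed value $\Sigma_0$, the vector $\mathcal G(\text{node labels},\Sigma_0,\xi)$ is independent of the signs of $\sigma$. By Hoeffding's inequality, its inner product with $\sigma$ exceeds $\eta\sqrt n$ in absolute value with probability at most $2e^{-\eta^2n/(4S^2)}$. A union bound over $\Sigma_0$ gives $\rho\to0$. ∎

## B Details of the Gram Matrix Estimate

**Lemma 7.** *Let $M$ be symmetric with $M\mathbf 1=0$. Suppose that $|(e_i-e_{i'})^\top M(e_j-e_{j'})|\le\beta$ for all distinct $i,i',j,j'$.*

*(i) If $(e_i-e_{i'})^\top M(e_i-e_{i'})=2b+O(\alpha)$ for all $i\ne i'$, then $\|M-bP\|=O(\alpha+n\beta)$.*

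*(ii) If the diagonal entries of $M$ differ by $O(\alpha)$, the same conclusion holds for some $b$.*

*Proof.* Set $a_i=\frac12(M_{ij}+M_{il}-M_{jl})$ for some distinct $j,l\ne i$. Any other choice of $j,l$ changes this by at most $\beta$. Hence $|M_{ij}-a_i-a_j|\le2\beta$ for $i\neq j$, and
$$M=a\mathbf 1^\top+\mathbf 1a^\top+\operatorname{diag}(b_1,\dots,b_n)+E,$$
where $E$ has zero diagonal and entries at most $2\beta$ in absolute value. It follows that $M=PMP=P\operatorname{diag}(b_i)P+O(n\beta)$.

In case (i), $b_i+b_{i'}=2b+O(\alpha+\beta)$ for all pairs, so $b_i=b+O(\alpha+\beta)$. In case (ii), the equation $(M\mathbf 1)_i=0$ gives $M_{ii}=(1-2/n)b_i-\frac2n\sum_ja_j+O(\beta)$. So the $b_i$ differ by $O(\alpha+\beta)$. ∎

**Proof of Lemma 3.**

*Pattern counts.* Fix a binary pattern on at most four rows. Let $\pi$ be the probability that a uniform $h$-subset of $[n]$ shows this pattern. We claim that w.o.p. the number of columns showing it is
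$$k\pi+\tilde O(\omega\sqrt k). \tag{10}$$
Let $C$ be the set of columns showing a pattern with $a$ ones on a set $I$ of at most three rows. For $i,i'\notin I$, Lemma 1 gives, w.o.p.,
$$|\langle y_i-y_{i'},\mathbf 1_C\rangle|\le|r_i-r_{i'}|+\tilde O(\sqrt k).$$
Average over $i'\notin I$ and use the constant column sums. This gives
$$\langle y_i,\mathbf 1_C\rangle=|C|\,\frac{h-a}{n-|I|}+\tilde O(\omega\sqrt k),$$
and (10) follows by induction on $|I|$.

Since $\omega/\sqrt k=O(n^{-1/4})$, each count is also $(1+\tilde O(n^{-1/4}))k$ times the probability of the pattern under independent Bernoulli$(p)$ entries.

For distinct $i,i',j,j'$, write $z=y_i-y_{i'}$ and $z'=y_j-y_{j'}$. Let $\Delta,\Delta'$ be their supports, and let $\ell,\ell'=\tilde O(\omega\sqrt k)$ be their sums.

*Part (a).* Trading both pairs gives the exact identity
$$\mathbb E\langle z,z'\rangle=\ell\ell'\;\mathbb E\,\frac{|\Delta\cap\Delta'|}{|\Delta|\,|\Delta'|},$$
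with $0/0=0$. By (10), the ratio is $(1+\tilde O(n^{-1/4}))/k$ w.o.p.

*Part (b).* The margins fix both $YY^\top\mathbf 1$ and the diagonal of $YY^\top$. So $Z\mathbf 1=0$ and $Z$ has zero diagonal. We apply Lemma 7(i) to $\mathbb EZ^2$. Its two relevant forms are
$$\sum_l\operatorname{Var}\langle z,y_l\rangle\qquad\text{and}\qquad\sum_l\operatorname{Cov}\big(\langle z,y_l\rangle,\langle z',y_l\rangle\big).$$

For $l\notin\{i,i'\}$, put $\phi=\langle y_l,\mathbf 1_\Delta\rangle/|\Delta|$. Under a trade of $i,i'$, the conditional mean of $\langle z,y_l\rangle$ is $\ell\phi$. By (10), this is w.o.p. within $\tilde O(\omega^2)$ of a constant. The conditional variance is hypergeometric, and w.o.p. equals
$$\frac{(|\Delta|^2-\ell^2)\,\phi(1-\phi)}{|\Delta|-1}=2v^2k\,(1+\tilde O(n^{-1/4})).$$
For $l\in\{i,i'\}$, the variable $\langle z,y_l\rangle$ is a signed pattern count, with variance $\tilde O(\omega^2k)$. The first sum is therefore
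$$2v^2nk+\tilde O(n^{3/4}k+n\omega^4+\omega^2k).$$

In the second sum, first take $l$ outside both pairs. The two factors are conditionally independent under the double trade. Their covariance is that of their conditional means, which is $\tilde O(\omega^4)$. If $l\in\{i,i'\}$, trade only $j,j'$. The first factor is then fixed by the conditioning, so Cauchy–Schwarz bounds the covariance by $\tilde O(\omega\sqrt k\cdot\omega^2)$. The case $l\in\{j,j'\}$ is symmetric.

We may thus take $\beta=\tilde O(n\omega^4+\omega^3\sqrt k)$. Since $2n\omega^3\sqrt k\le n^2\omega^4+\omega^2k$, part (b) follows.

*Reduction to a matching.* Let $\mathcal M$ be a uniform perfect matching of the rows. For a pair $a=\{i,i'\}$ of $\mathcal M$, put $f_a=(e_i-e_{i'})/\sqrt2$. Define
$$Z_{\mathcal M}=\sum_{a\ne b}(f_a^\top Zf_b)\,f_af_b^\top .$$
Its $(i,j)$ entry is zero if $i=j$ or if $i$ and $j$ are matched. Otherwise it is $\frac14(Z_{ij}-Z_{i'j}-Z_{ij'}+Z_{i'j'})$, where primes denote partners.

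Since $Z$ has zero diagonal and zero row sums, averaging over partners turns each of $Z_{i'j}$ and $Z_{ij'}$ into $-Z_{ij}/(n-2)$. It turns $Z_{i'j'}$ into $2Z_{ij}/((n-2)(n-3))$. Rows $i\neq j$ are unmatched with probability $(n-2)/(n-1)$. Hence
$$\mathbb E_{\mathcal M}Z_{\mathcal M}=\frac{n-2}{4(n-3)}\,Z .$$
By Minkowski's inequality, it suffices to prove (c) and (d) for a fixed matching. As the $f_a$ are orthonormal, we may replace $Z_{\mathcal M}$ by the zero-diagonal matrix with entries $\langle z_a,z_b\rangle-\mathbb E\langle z_a,z_b\rangle$, where $z_a$ is the row difference of pair $a$.

Condition on the pair sums. By Lemma 1, $z_a=\mu_a+\xi_a$, where $\mu_a$ is the conditional mean and the $\xi_a$ are independent, centered and $1$-subgaussian. By (10), $\|\mu_a\|=\tilde O(\omega)$ w.o.p. Together with (a), this shows that each off-diagonal entry is $\langle\xi_a,\xi_b\rangle+\tilde O(\omega^2)$ w.o.p. The error matrix has Frobenius norm $\tilde O(n\omega^2)$, which both (c) and (d) allow. It remains to bound the zero-diagonal matrix $G$ with entries $\langle\xi_a,\xi_b\rangle$.

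*Part (c).* The entries of $G$ above the diagonal are centered and uncorrelated, with variance $O(k)$. Therefore $\mathbb E\langle A,G\rangle^2=O(k)\|A\|_F^2$.

*Part (d).* Let $\Xi$ have rows $\xi_a$. For a uniformly random set $I$ of pairs, let $\Xi_I$ be $\Xi$ with the rows outside $I$ set to zero. Then $G=4\,\mathbb E_I[\Xi_I\Xi_{I^c}^\top]$. Given $I$ and $\Xi_{I^c}$, this product is a centered $\|\Xi_{I^c}\|^2$-subgaussian matrix of order $n/2$. Two applications of (2) give
$$(\mathbb E\|G\|^q)^{1/q}=O\big(\sqrt n\,\sqrt{n+k}\big).$$
This proves (d). ∎
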